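# Auto-Bidding under Return-on-Spend Constraints without Value Feedback: Optimal Reward and Minimax Rates under the Winner's Curse

Claude

*Autonomous unpublished manuscript*

## Abstract

An auto-bidder often has to meet a budget and a Return-on-Spend (RoS) target before it sees the value of anything it buys. Han et al. (WWW 2026) handle this by bidding on conformal upper bounds computed from a historical log, but their reward loss and RoS violation can grow linearly with the number of auctions $T$. We determine what is achievable in second-price auctions when prices may depend arbitrarily on the hidden values. The largest reward that can be guaranteed under the true RoS constraint is the optimum of the market in which values and prices are comonotone. For every nontrivial class $\mathcal F$ of value predictors, we find the minimax regret and violation, up to logarithmic factors, relative to the best reward that $\mathcal F$ can certify. With $n$ logged records the rate is $T\kappa_{\min(n,T)}(\mathcal F)$, where $\kappa$ is an explicit function of the fat-shattering dimension. No predictor needs to be accurate, and no Slater condition is assumed. For monotone recalibrations of a black-box predictor and $n\ge T$, a polynomial-time algorithm has $\widetilde O(\sqrt T)$ regret and violation.

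**Keywords:** auto-bidding, uncertainty quantification, winner's curse, minimax rates

## 1 Introduction

Auto-bidders buy impressions for advertisers subject to a budget and an RoS target. Conversions are reported late, so bids rest on predicted values, while the advertiser judges the campaign by the true ones.

Han et al. [1] model this situation directly. Their bidder holds a log of contexts and values and receives no values during the campaign. It replaces each value by a conformal upper bound and runs the algorithm of Feng et al. [2]. Reward and RoS are then guaranteed up to a factor $1+\xi$, where $\xi$ is the largest error of these bounds divided by the smallest value. When values are noisy, this factor does not tend to one with more data, and it is unbounded when values approach zero.

The obstacle is selection. A rival may know something that the predictor misses, so the impressions that are cheap enough to win may be the worthless ones. Because of this winner's curse, even the exact conditional mean leads to linear RoS violation (Section 4.1). Neither the log nor the auction outcomes reveal the dependence responsible. We therefore ask:

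*How much reward can a bidder guarantee while meeting its true RoS target without seeing values, and how much data does this take?*

Our approach bounds the total value won instead of each individual value. The bidder credits itself with a predicted value for each win. It also charges itself a premium for overprediction on every auction, won or lost. The premium does not depend on prices, so the log estimates it without selection bias. This leads to three results.

(i) **The optimal reward.** This accounting is valid against arbitrary adaptive prices, and its optimum is the best guarantee that any method can give (Theorems 3.1 and 3.2).

(ii) **The minimax rate for every predictor class.** Our main result is a pair of upper and lower bounds that match up to logarithms, in both the log size and the horizon (Theorems 3.3 and 3.4). Regret and violation can be made sublinear exactly when the fat-shattering dimension is finite at every scale.

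(iii) **An efficient algorithm.** For monotone recalibration of an existing predictor, the optimal rate is attained up to logarithms in polynomial time (Theorem 3.5).

### 1.1 Related Work

**Auto-bidding with constraints.** With known values, dual methods give $\widetilde O(\sqrt T)$ guarantees [2, 3], and we use their form of bid. Sinha and Vaze [4] and Yu et al. [5] avoid Slater's condition in constrained online convex optimization. Our doubling of the dual range is related to the exponential potential of [4].

**Auto-bidding with unknown values.** Vijayan et al. [6] observe the value after each win. Their model has no contexts, and their benchmark multiplies the mean value by the win probability. Hu et al. [7] study first-price auctions with contexts. They assume outcome feedback, linear models, a Slater condition, and conditional independence of outcomes and competing bids. Shekhar and Howard [8] use conformal prediction to certify pacing policies from a finite catalog. We know of no earlier sublinear guarantee on both regret and true RoS violation without value feedback and under arbitrary dependence.

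**Selection and partial identification.** Adverse selection in advertising [9] and its effect on calibration [10] are well documented. Theorem 3.2(a) is the classical trimming bound [11], written through the variational formula of Rockafellar and Uryasev [12]. Ji, Lei and Spector [13] showed that such dual bounds give valid offline inference under misspecified models. We borrow this principle. In our problem the dual function also sets the bids, and it must be learned under constraints from censored prices.

**Learning from censored feedback.** Cesa-Bianchi et al. [14] introduced chaining for one-sided feedback. Their rates for rich classes are too weak to meet our lower bound, so we prove the lemma we need. It combines their hierarchy with nested exponential weights [15, 16] and implicit exploration [17].

## 2 Problem Setting

### 2.1 Auto-Bidding Problem

There are $T$ auctions and a budget $B=\rho T$ with $\rho\in(0,1]$. Request $t$ consists of a context $z_t\in\mathcal Z$, a value $v_t\in[0,1]$ and a price $p_t\in[0,1]$, the highest competing bid. The bidder sees $z_t$ and bids $b_t\in[0,1]$. Let $x_t=\mathbf 1\{b_t\ge p_t\}$. If $x_t=1$, the bidder observes and pays $p_t$. Otherwise it learns only that it lost. It never observes $v_t$.

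We require $\sum_t p_tx_t\le B$ surely and normalize the RoS target to one. Define
$$\mathrm{Reward}=\sum_{t\le T}v_tx_t,\qquad \mathrm{Viol}_t=\sum_{s\le t}(p_s-v_s)x_s .$$

### 2.2 Auto-Bidding with Uncertainty

As in [1], there are finitely many types of traffic. Each context has a known type $k(z)\in[K]$, and type $k$ has an unknown law $Q_k$ of $(z,v)$. The log contains $n\ge2$ independent draws from each $Q_k$ and no prices. Put
$$N=\min(n,T),\qquad \mathcal L=\log(3KN).$$

**Assumption 1 (Representative Log).** The sequence $(z_t,v_t)_{t\le T}$ is independent of the log and of the bidder's random seed. Given the types $k_t=k(z_t)$, the pairs are independent with laws $Q_{k_t}$. The order of the types is arbitrary. The price $p_t$ may be any randomized function of the contexts, values and bids up to and including auction $t$.

**Assumption 2 (Bounded Drift).** The requests $(z_t,v_t,p_t)\sim P_t$ are independent of one another, the log and the seed. For a known $\Delta\ge0$, their average law $P=\frac1T\sum_tP_t$ satisfies $\sum_t d_{\rm TV}(P_t,P)\le\Delta$.

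The RoS guarantee uses only Assumption 1. The reward guarantee uses both, and [1] takes $\Delta=O(1)$. Neither assumption restricts the dependence between $v_t$ and $p_t$.

The bidder is given a class $\mathcal F$ of predictors $f:\mathcal Z\to[0,1]$ that contains $0$. We assume the usual measurability conditions of empirical process theory. The class *$\varepsilon$-shatters* points $z^1,\dots,z^d$ if there are witnesses $r_1,\dots,r_d$ such that every $\sigma\in\{\pm1\}^d$ has an $f\in\mathcal F$ with $\sigma_i(f(z^i)-r_i)\ge\varepsilon$ for all $i$. Let $\mathrm{fat}_\varepsilon$ be the supremum of such $d$, and set
$$\kappa_N(\mathcal F)=\sup_{0<\varepsilon\le1}\ \varepsilon\sqrt{\frac{\min(1+\mathrm{fat}_\varepsilon,\,N)}{N}}\ \in\ [N^{-1/2},1].$$
Throughout, $C$ and $O(\cdot)$ involve only absolute constants, and $\widetilde O(\cdot)$ also hides powers of $\mathcal L$.

## 3 Main Results

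### 3.1 Uncertainty Quantification of the Value Won

For $\theta,v\in[0,1]$ and $x\in\{0,1\}$,
$$vx\ \ge\ \theta x-(\theta-v)_+ . \tag{1}$$
Equality holds if $x=1$ and $v\le\theta$, or if $x=0$ and $v\ge\theta$. With $\theta=f(z)$, the bidder observes the first term on the right. The second term is the premium, and it involves only $(z,v)$.

To estimate the premium, set
$$w=\Big\lceil \frac{T}{\min(T,\lfloor n/2\rfloor)}\Big\rceil,\qquad m=\lfloor T/w\rfloor ,$$
so that $N/12\le m\le\min(T,n/2)$. Divide the first $mw$ auctions into consecutive blocks $I_1,\dots,I_m$ of length $w$, and bid $0$ afterwards. For each type, reserve $m$ logged records as a *design sample* and $m$ others as *audit records*. For $t\in I_i$, let $(z_t',v_t')$ be the $i$-th audit record of type $k_t$. If block $i$ uses the predictor $f_i$, its average spend and *certified value* are
$$s_i=\frac1w\sum_{t\in I_i}p_tx_t,\qquad y_i=\frac1w\sum_{t\in I_i}\Big[f_i(z_t)x_t-\big(f_i(z_t')-v_t'\big)_+\Big].$$

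**Theorem 3.1.** *Let Assumption 1 hold, and let each $f_i$ be chosen before block $i$. Suppose the audit records of a block are first used when that block ends. Then $\mathbb E\,\mathrm{Reward}\ge w\,\mathbb E\sum_iy_i$. With probability at least $1-\delta$, simultaneously for all $l\le m$,*
$$\sum_{t\le lw}v_tx_t\ \ge\ w\sum_{i\le l}y_i-w\sqrt{2m\log(1/\delta)} .$$

See Appendix A.1 for the proof. The error does not depend on the accuracy or the complexity of the predictors.

### 3.2 Offline Optimum under the Winner's Curse

For a bid function $b:\mathcal Z\to[0,1]$ and a predictor $f$, define
$$S(b)=\mathbb E_P\big[p\,\mathbf 1\{p\le b(z)\}\big],\qquad V(f,b)=\mathbb E_P\big[f(z)\mathbf 1\{p\le b(z)\}-(f(z)-v)_+\big].$$
Let $\mathcal A(\mathcal F)\subset\mathbb R^2$ be the closed convex hull of the points $(S(b),V(f,b))$, over $f\in\mathcal F$ and **all** measurable $b$. Our benchmark and regret are
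$$\mathrm{OPT}(\mathcal F)=\max\{V:(S,V)\in\mathcal A(\mathcal F),\ S\le\rho,\ S\le V\},$$
$$\mathrm{Regret}=T\cdot\mathrm{OPT}(\mathcal F)-\mathbb E\,\mathrm{Reward}.$$
Write $\mathrm{OPT}^*$ for the benchmark when $\mathcal F$ contains every measurable predictor. It depends only on the laws of $(z,v)$ and $(z,p)$.

Let $F_z$ and $G_z$ be the conditional distribution functions of $v$ and $p$. The *comonotone market* $P^\uparrow$ sets $v=F_z^{-1}(U)$ and $p=G_z^{-1}(U)$ for a single uniform $U$ independent of $z$. It has the same two marginals as $P$, so a bidder cannot tell i.i.d. requests from $P$ and from $P^\uparrow$ apart.

**Theorem 3.2.**

*(a) For every $b$, the minimum of $\mathbb E[v\mathbf 1\{p\le b(z)\}]$ over joint laws with these two marginals equals $\max_fV(f,b)$. The minimum is attained by $P^\uparrow$ and the maximum by*
$$f_b(z)=F_z^{-1}\big(G_z(b(z))\big).$$

*(b) On i.i.d. requests from $P^\uparrow$, every budget-feasible algorithm with $\mathbb E\,\mathrm{Viol}_T\le o(T)$ has $\mathbb E\,\mathrm{Reward}\le T\cdot\mathrm{OPT}^*+o(T)$, even if it knows $P^\uparrow$.*

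*(c) Let $K=1$ and append an independent uniform feature $\omega\in[0,1]$ to the context. Set $U=\varphi(\omega)$ for an unknown measure-preserving map $\varphi$. For any log sizes $n=n(T)$, every budget-feasible algorithm with $\sup_\varphi\mathbb E\,\mathrm{Viol}_T\le o(T)$ has $\inf_\varphi\mathbb E\,\mathrm{Reward}\le T\cdot\mathrm{OPT}^*+o(T)$, where $\mathrm{OPT}^*$ is that of the original $P$.*

Appendix A.2 contains the proof. By (a), the right adjusted value is an upper confidence bound whose coverage equals the bidder's own probability of winning. By (a) and (b), $\mathrm{OPT}^*$ is exactly the reward per auction that can be guaranteed. Part (c) shows that this limit does not require privately informed rivals. It persists when values are deterministic functions of features that the bidder sees but cannot model.

### 3.3 Online Bidding without Value Feedback

It is not possible in general to estimate spend and certified value uniformly and then optimize. For example, if the price equals a scalar context, the winning sets of monotone bid functions shatter arbitrarily large samples.

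We estimate only one combination of the two quantities. Given multipliers $a>0$ and $c\ge0$, the bid $\min(1,a\theta/c)$ gives
$$a\theta x-cpx=(a\theta-cp)_+ . \tag{2}$$
Here the bid is $1$ when $c=0$. The right side is Lipschitz in $\theta$, and the auction outcome reveals it for every smaller $\theta$. Algorithm 1 passes it, together with the premium, to the online learner of Appendix A.3. That learner is built from the design sample. The threshold $R$ is given in (6).

---

**Algorithm 1: Certified Bidding**

Start with phase $j=0$ and $\lambda=\mu=0$. Let $J=\lceil\log_2m\rceil+1$. For $i=1,\dots,m$:

1. If $j=J$ or the remaining budget is below $w$, stop. Use $f=0$ and bid $0$ from then on.
2. Put $\Lambda=2^j$, $a=1+\lambda$ and $c=\lambda+\mu$. Draw $f_i$ from the learner.
3. For each $t\in I_i$, bid $\min(1,af_i(z_t)/c)$. Then compute $s_i$ and $y_i$.
4. Draw $t$ uniformly from $I_i$ and toss a fair coin.
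   - On heads, give the learner the context $z_t$ and the loss $\theta\mapsto-(a\theta-cp_t)_+/(2\Lambda)$.
   - On tails, give it the context $z_t'$ and the loss $\theta\mapsto a(\theta-v_t')_+/(2\Lambda)$.
5. Update
$$\lambda\leftarrow\mathrm{Proj}_{[0,\Lambda]}\Big(\lambda+\frac{\Lambda(s_i-y_i)}{2\sqrt m}\Big),\qquad \mu\leftarrow\mathrm{Proj}_{[0,1/\rho]}\Big(\mu+\frac{s_i-\rho}{\rho\sqrt m}\Big).$$
6. If the sum of $s_l-y_l$ over the blocks of the current phase has reached $2R$, close the phase: increase $j$ by one, set $\lambda=0$ and reset the learner.

---

**Theorem 3.3.** *For every class $\mathcal F$, Algorithm 1 never exceeds the budget. Put $\mathcal E=T\kappa_N(\mathcal F)\mathcal L^{5/2}+\Delta$.*

*(a) Under Assumption 1, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\max_{t\le T}\mathrm{Viol}_t\le C\Big(\mathcal E\mathcal L+T\sqrt{\log(1/\delta)/N}\Big).$$

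*(b) Under Assumptions 1 and 2,*
$$\mathrm{Regret}\le C\Big(\mathcal E+\frac{T}{\rho\sqrt N}\Big).$$

The proof occupies Appendices A.3 and A.4. Both bounds concern the true values and carry no multiplicative loss. No Slater condition is needed because the deficit that closes one phase earns enough extra reward to pay for learning in the next.

### 3.4 A Matching Lower Bound

**Theorem 3.4.** *Suppose $\mathcal F$ $\varepsilon_0$-shatters three points for some $\varepsilon_0>0$. For all $n,T,\rho$ and every algorithm, there is an i.i.d. instance with one type on which*
$$\max\{\mathrm{Regret},\ \mathbb E\,\mathrm{Viol}_T\}\ \ge\ \frac{\rho\,\varepsilon_0}{500}\,T\kappa_N(\mathcal F).$$
*The factor $\varepsilon_0$ can be omitted when $\kappa_N(\mathcal F)>\sqrt{3/N}$.*

Appendix A.5 gives the construction. For fixed $\rho$ and i.i.d. requests of one type, Theorems 3.3 and 3.4 give
$$\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \max\{\mathrm{Regret},\ \mathbb E\,\mathrm{Viol}_T\}=\widetilde\Theta\big(T\,\kappa_{\min(n,T)}(\mathcal F)\big).$$

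### 3.5 Efficient Recalibration of a Black-Box Predictor

Let $\hat\mu:\mathcal Z\to\mathbb R$ be any fixed predictor, and let $\mathcal F_\uparrow=\{g\circ\hat\mu:\ g:\mathbb R\to[0,1]\text{ nondecreasing}\}$.

**Theorem 3.5.** *For $\mathcal F_\uparrow$, Theorem 3.3 holds with $\mathcal E=T\mathcal L/\sqrt N+\Delta$. The algorithm uses $O(K^3m^2)$ arithmetic operations per block. Each bid takes one evaluation of $\hat\mu$ and $O(\mathcal L)$ comparisons.*

Appendix A.6 proves this. For $n\ge T$, fixed $K$ and $\rho$, and $\Delta=O(\sqrt T)$, the regret is $O(\sqrt T\log T)$ and the expected violation is $O(\sqrt T\log^2T)$. If $\hat\mu$ takes three distinct values, Theorem 3.4 applies with $\varepsilon_0=1/6$.

## 4 Examples

### 4.1 No Coverage Level Repairs the Plug-In Method

Take a single context and $\rho=1$. Let $(v,p)$ equal $(0,\frac14)$, $(\frac12,\frac14)$ and $(\frac34,1)$ with probabilities $\frac14,\frac14,\frac12$. Buying only the cheap impressions gives spend and value $1/8$ per auction, and $\mathrm{OPT}^*=1/8$.

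The quantiles of $v$ are $0$, $1/2$ and $3/4$. Treating one of them as the true value and solving the offline problem gives the following outcomes, up to $o(T)$.

| Value used | Purchases | Outcome |
|---|---|---|
| $3/4$, the upper bound of [1] | everything | violation $T/8$ |
| $1/2$, also the exact mean | all cheap and half of the expensive impressions | violation $T/16$ |
| $0$ | nothing | regret $T/8$ |

With $f=1/2$, the certified value of the cheap impressions is $\frac14-\frac18=\frac18$, which is exact. Algorithm 1 with constant predictors and $n\ge T$ therefore has $\widetilde O(\sqrt T)$ regret and violation, although no policy satisfies the RoS constraint strictly.

### 4.2 Rates for Common Classes

Standard fat-shattering estimates give the following minimax rates, up to logarithms.

| Class | Rate |
|---|---|
| All functions of $d$ bins, $3\le d\le N$ | $T\sqrt{d/N}$ |
| $\hat\mu$ plus one shift per bin, clipped to $[0,1]$ (the form used in [1]) | $T\sqrt{d/N}$ |
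| Monotone recalibrations of $\hat\mu$ | $T/\sqrt N$ |
| 1-Lipschitz functions on $[0,1]^r$, $r$ fixed | $TN^{-1/\max(2,r)}$ |

When the context is the bin itself, the benchmark in the first row is $\mathrm{OPT}^*$.

## 5 Conclusion

A log without prices is enough to meet the true RoS target, up to a sublinear error, against better-informed rivals. The attainable reward is set by the comonotone market, and the cost of learning is set by the fat-shattering dimension.

The results have limits. We treat auctions with a winning threshold, whereas [1] also allows fractional allocations. The algorithm for general classes need not be efficient, and we do not claim that the dependence on $\rho$, $\Delta$ or the logarithms is optimal. When values are very noisy, $\mathrm{OPT}^*$ can be small. By Theorem 3.2, guaranteeing more requires linked observations of values and prices, or further assumptions on the market.

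## A Proofs of Main Results

### A.1 Proof of Theorem 3.1

Let
$$\zeta_i=\frac1w\sum_{t\in I_i}\big[(f_i(z_t)-v_t)_+-(f_i(z'_t)-v'_t)_+\big]\in[-1,1].$$
By (1), $\sum_{t\in I_i}v_tx_t\ge w(y_i-\zeta_i)$.

Condition on all types, the seed, the design sample, and the requests and audit records of earlier blocks. This fixes $f_i$. For $t\in I_i$, both $(z_t,v_t)$ and $(z_t',v_t')$ then have law $Q_{k_t}$. Hence the $\zeta_i$ are martingale differences. Taking expectations gives the first claim, and the maximal Azuma–Hoeffding inequality gives the second. ∎

### A.2 Proof of Theorem 3.2

(a) By (1), $V(f,b)$ is at most the expected value won, for every $f$ and every joint law with the given marginals. Under $P^\uparrow$, the bid wins exactly when $U\le G_z(b(z))$. On this event $v\le f_b(z)$, and off it $v\ge f_b(z)$, with the convention $F_z^{-1}(0)=0$. So (1) is an equality for $f_b$ under $P^\uparrow$.

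(b) The bid $b_t$ is a function of $z_t$ and of data independent of request $t$. By (a), its expected spend and reward form a point of the set $\mathcal A$ for the class of all predictors. The average over $t$ lies in this convex set too, and it satisfies $S\le\rho$ and $S\le V+o(1)$. The set is compact, and every limit point of these averages is feasible in the definition of $\mathrm{OPT}^*$.

(c) We use a randomization device from distribution-free inference [18]. Divide $[0,1]$ into $M$ equal intervals. Let $\varphi$ permute them uniformly at random and rotate each by an independent uniform shift.

Consider the $n+T$ pairs $(\omega,\varphi(\omega))$. Given that the $\omega$'s lie in distinct intervals, these are distributed as independent uniform points of $[0,1]^2$ conditioned to use distinct intervals in each coordinate. Their law is therefore within $(n+T)^2/M$ of the independent law in total variation. As $M\to\infty$, the averaged experiment converges to $P^\uparrow$ with $\omega$ acting only as extra randomness. Now apply (b). ∎

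### A.3 The Online Learner

A *diagram* of depth $D$ has finite layers of nodes, numbered $0,\dots,D$, with the following structure.

- Each node $u$ has a domain $\mathcal Z_u\subseteq\mathcal Z$. Layer $0$ is a single root with domain $\mathcal Z$.
- A node $u$ in layer $j<D$ has a finite nonempty set $A_u$ of actions. An action is a collection of nodes in layer $j+1$ whose domains partition $\mathcal Z_u$. For $z\in\mathcal Z_u$ and $o\in A_u$, let $u[o,z]$ be the member of $o$ whose domain contains $z$.
- Each node in layer $D$, called a leaf, carries a function from its domain to $[0,1]$.

A *strategy* $\sigma$ picks an action at every non-leaf node. Starting from the root, it activates in each layer a set of nodes whose domains partition $\mathcal Z$. Its activated leaves define a predictor $f_\sigma$.

The diagram has *widths* $\varepsilon_j>0$ if, for every $u$ in layer $j$ and $z\in\mathcal Z_u$, the leaf outputs reachable from $u$ under $z$ lie in an interval of length $\varepsilon_j$. It has *entropies* $H_j>0$ if, for every strategy, the sum of $\log|A_u|$ over its activated nodes in layer $j$ is at most $H_j$.

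**Lemma A.1.** *Consider at most $m$ rounds, where the past determines whether another round is played. In each round the learner draws a strategy. A context $z$ and a 1-Lipschitz loss $\ell:[0,1]\to\mathbb R$ with $\ell(0)=0$ arrive, independently of this draw given the past. The learner sees $z$ and the restriction of $\ell$ to $[0,X]$, where $X$ is its output at $z$. Let $\Gamma=1+4\log(1+m)$. There is a learner such that, for every strategy $\sigma$,*
$$\mathbb E\sum_i\big[\ell_i(X_i)-\ell_i(f_\sigma(z_i))\big]\le R_0:=2+2\sum_{j<D}\varepsilon_j\sqrt{m\Gamma H_j}.$$

*Proof.* Put $\gamma=1/m$ and $\eta_j=\varepsilon_j^{-1}\sqrt{H_j/(m\Gamma)}$. The learner keeps a distribution $\pi_u$ on each $A_u$, initially uniform, and draws actions independently. Given $z$, let $q(r)=\mathbb P(X\ge r)$ under the current distributions, and define
$$\hat\ell(\theta)=-\theta+\int_0^\theta(1+\ell'(r))\frac{\mathbf 1\{X\ge r\}}{q(r)+\gamma}\,dr .$$
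This function is observable, and its integrand is nonnegative.

Only nodes whose domains contain $z$ are updated. At such a leaf, let $W$ be $\hat\ell$ evaluated at the leaf's output. At such a node $u$ in layer $j<D$, set
$$W(u)=-\frac1{\eta_j}\log\sum_o\pi_u(o)e^{-\eta_jW(u[o,z])},\qquad \pi_u^{\rm new}(o)=\pi_u(o)e^{\eta_j(W(u)-W(u[o,z]))}.$$

**Step 1. The comparator.** The difference $W(\mathrm{root})-\hat\ell(f_\sigma(z))$ is the sum of $\eta_j^{-1}\log[\pi_u^{\rm new}(\sigma(u))/\pi_u(\sigma(u))]$ along the path of $\sigma$ under $z$. A node activated by $\sigma$ is on this path exactly in the rounds in which it is updated. The logarithms therefore telescope, and
$$\sum_i\big[W_i(\mathrm{root})-\hat\ell_i(f_\sigma(z_i))\big]\le\sum_jH_j/\eta_j. \tag{3}$$

**Step 2. Stability.** Fix the past and $(z,\ell)$. Draw a fresh path $u_0,\dots,u_D$ from $\pi$, independent of $X$, with output $\tilde X$. Write $\tilde{\mathbb E}$ for expectation over this path.

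For $u$ in layer $j$, let $\theta_u$ be its smallest reachable output and put $\beta_u=\hat\ell(\theta_u)-\varepsilon_j$. Every reachable output $\theta$ satisfies
$$0\le\hat\ell(\theta)-\beta_u\le\varepsilon_j+I_u(\theta),\qquad I_u(\theta)=\int_{\theta_u}^\theta\frac{2\cdot\mathbf 1\{X\ge r\}}{q(r)+\gamma}\,dr.$$
By induction and Jensen's inequality, $W$ at a node lies between the minimum and the $\pi$-mean of the leaf values below it. Thus
$$0\le W(u_{j+1})-\beta_{u_j}\le\tilde{\mathbb E}\big[\hat\ell(\tilde X)-\beta_{u_j}\,\big|\,u_j,u_{j+1}\big].$$
For $Y\ge0$ we have $\log\mathbb Ee^{-\eta Y}\le-\eta\,\mathbb EY+\eta^2\mathbb EY^2/2$. Apply this given $u_j$ with $Y=W(u_{j+1})-\beta_{u_j}$, use Jensen's inequality again, and sum over $j$:
$$\tilde{\mathbb E}\hat\ell(\tilde X)-W(\mathrm{root})\le\sum_j\frac{\eta_j}2\tilde{\mathbb E}\big(\hat\ell(\tilde X)-\beta_{u_j}\big)^2\le\sum_j\eta_j\Big(\varepsilon_j^2+\tilde{\mathbb E}\,I_{u_j}(\tilde X)^2\Big).$$
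Since $q$ is nonincreasing, Cauchy–Schwarz gives $\mathbb E_XI_u(\theta)^2\le4\varepsilon_j^2/(q(\theta)+\gamma)$. Also $\mathbb P(q(\tilde X)\le r)\le r$ for all $r\in[0,1]$, so
$$\tilde{\mathbb E}\,\frac1{q(\tilde X)+\gamma}\le\int_0^1\frac{dr}{r+\gamma}=\log(1+m).$$
Therefore
$$\mathbb E_X\big[\tilde{\mathbb E}\hat\ell(\tilde X)-W(\mathrm{root})\big]\le\Gamma\sum_j\eta_j\varepsilon_j^2. \tag{4}$$

**Step 3. Bias.** We have
$$\ell(\theta)-\mathbb E_X\hat\ell(\theta)=\int_0^\theta(1+\ell'(r))\frac{\gamma}{q(r)+\gamma}\,dr\ge0.$$
Its average over $\theta=\tilde X$ is at most $\int_0^12\gamma q/(q+\gamma)\,dr\le2\gamma$. Together with (3) and (4), the regret is at most $2m\gamma+\sum_j(H_j/\eta_j+m\Gamma\eta_j\varepsilon_j^2)=R_0$. ∎

Say that a diagram built from the design sample has *accuracy* $\bar\varepsilon$ if, with probability at least $1-1/m$,
$$\text{every }f\in\mathcal F\text{ has a strategy }\sigma\text{ with }\max_k\mathbb E_{Q_k}|f-f_\sigma|\le\bar\varepsilon. \tag{5}$$

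**Lemma A.2.** *Let $\kappa=\kappa_N(\mathcal F)$. There is a diagram with deterministic widths and entropies for which $R_0=O(m\kappa\mathcal L^{5/2})$ and $\bar\varepsilon=O(\kappa\mathcal L^2)$.*

*Proof.* We use the following covering theorem [19]. There is an absolute constant $c_0\ge1$ such that, for any $M$ points and $\varepsilon\in(0,1]$, some subset of $\mathcal F$ of log-cardinality at most
$$c_0(1+\mathrm{fat}_{\varepsilon/c_0})\log^2(2M/\varepsilon)$$
approximates every member of $\mathcal F$ within $\varepsilon$ at all $M$ points.

For $\varepsilon>\kappa$, the definition of $\kappa$ gives $1+\mathrm{fat}_\varepsilon\le N\kappa^2/\varepsilon^2$. Let $D$ be the largest $j\ge0$ with $2^{-j}>2c_0\kappa$, or $0$ if there is none. Then $\kappa\le2^{-D}\le4c_0\kappa$ and $D=O(\mathcal L)$. For $1\le j\le D$, covers at scale $2^{-j-1}$ of at most $2Km$ points have log-cardinality at most
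$$h_j=Cm\kappa^24^j\mathcal L^2,$$
where $C$ is large enough that $h_j\ge\mathcal L^2$.

**Step 1. Closeness on the sample generalizes.** Fix $j$ and a type $k$, and put $\varepsilon=2^{-j}$. Let $\delta_j\ge8/m$. Consider the event that some $f,g\in\mathcal F$ are within $\varepsilon$ on the $m$ design points of type $k$, while $Q_k(|f-g|>3\varepsilon)>\delta_j$.

On this event, draw a second sample of size $m$. By Chebyshev's inequality, with probability at least $1/2$ it has at least $m\delta_j/2$ points where $|f-g|>3\varepsilon$. Replace $f$ and $g$ by members of an $\varepsilon/2$-cover of the two samples together. The replacements differ by at most $2\varepsilon$ on the first sample and by more than $2\varepsilon$ at those points.

Now swap corresponding points of the two samples independently at random. For a fixed pair from the cover, this pattern has probability at most $2^{-m\delta_j/2}$. The event therefore has probability at most $2e^{2h_j}2^{-m\delta_j/2}$. With $\delta_j=C'h_j/m$ for a large constant $C'$, none of the $KD$ events occurs, with probability at least $1-1/m$.

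**Step 2. The diagram.** Let $\mathcal N_j\subseteq\mathcal F$ be a $2^{-j}$-cover of the pooled design sample with $\log|\mathcal N_j|\le h_j$. A node in layer $j$ is a sequence $(g_1,\dots,g_j)\in\mathcal N_1\times\dots\times\mathcal N_j$ with domain $\mathcal Z$. An action appends one function. Define $f^0=0$, and let $f^j(z)$ be the projection of $g_j(z)$ onto
$$\big[f^{j-1}(z)-9\cdot2^{-j},\ f^{j-1}(z)+9\cdot2^{-j}\big].$$
A leaf outputs $f^D$, which takes values in $[0,1]$. The widths are $18\cdot2^{-j}$ and the entropies are $h_{j+1}$. Hence $R_0=2+O(Dm\kappa\mathcal L^{3/2})=O(m\kappa\mathcal L^{5/2})$.

**Step 3. Accuracy.** Given $f\in\mathcal F$, choose its representatives $g_j\in\mathcal N_j$. Call $j$ *bad* at $z$ if $|g_j(z)-f(z)|>3\cdot2^{-j}$. By Step 1, this has $Q_k$-probability at most $\delta_j$.

Before the first bad index, the projections have no effect. If that index is $j$, then $|f^{j-1}(z)-f(z)|\le6\cdot2^{-j}$ and $|f^D(z)-f^{j-1}(z)|\le18\cdot2^{-j}$. Consequently
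$$\mathbb E_{Q_k}|f^D-f|\le3\cdot2^{-D}+24\sum_{j=1}^D2^{-j}\delta_j=O(\kappa+2^D\kappa^2\mathcal L^2)=O(\kappa\mathcal L^2).\qquad∎$$

### A.4 Proof of Theorem 3.3

Run Algorithm 1 with the learner of Lemma A.1 on a diagram with parameters $R_0$ and $\bar\varepsilon$, and set
$$R=4R_0+2m\bar\varepsilon+4\Delta/w+2\sqrt m. \tag{6}$$
Let $\tau$ be the number of blocks played before stopping. The subscript $i$ on $a,c,\lambda,\mu$ denotes the values used in block $i$.

Since $a\le2\Lambda$, both losses in line 4 are 1-Lipschitz, and they vanish at $0$. The tails loss is fully known. The heads loss is fully known after a win, and after a lost auction it vanishes on $[0,f_i(z_t)]$. So the learner receives the feedback it needs.

**Step 1. Budget and RoS.** A block spends at most $w$, so line 1 protects the budget. Since $s_i-y_i\le2$, the partial sums of $s_i-y_i$ within a phase never exceed $2R+2$. There are at most $J$ phases, an unfinished block adds at most $w$ to the violation, and a zero bid pays nothing. By Theorem 3.1, with probability at least $1-\delta$,
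$$\max_t\mathrm{Viol}_t\le w\Big(J(2R+2)+1+\sqrt{2m\log(1/\delta)}\Big). \tag{7}$$

**Step 2. One phase.** From now on use Assumption 2 and condition on a design sample satisfying (5). Let $E_j$ be the event that at least $j$ phases are closed, so $\mathbb P(E_0)=1$. Let $\Phi_j$ be the set of blocks in phase $j$, possibly empty, and put $\Lambda=2^j$. Define
$$\psi_i(\theta;v,p)=(\theta-c_ip/a_i)_+-(\theta-v)_+,\qquad \Psi_i(f)=\frac1w\sum_{t\in I_i}\mathbb E_{P_t}\psi_i(f(z);v,p).$$
The function $\psi_i$ is 1-Lipschitz in $\theta$ and takes values in $[-1,1]$.

Given the earlier blocks, $f_i$ is independent of the requests and audit records of block $i$. By (2), the conditional mean of $a_iy_i-c_is_i$ given also $f_i$ is $a_i\Psi_i(f_i)$. The conditional expected loss of any predictor $f$ in line 4 is $-a_i\Psi_i(f)/(4\Lambda)$.

Fix $f\in\mathcal F$ and a bid function $b$, and take $\sigma$ from (5). The context law under $P$ is a mixture of those under the $Q_k$, so
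$$a_iV(f,b)-c_iS(b)\le a_i\,\mathbb E_P\psi_i(f(z);v,p)\le a_i\Big(\Psi_i(f_\sigma)+\bar\varepsilon+\frac2w\sum_{t\in I_i}d_{\rm TV}(P_t,P)\Big).$$
Apply Lemma A.1 conditionally on the history at the start of the phase, and use $a_i\le2\Lambda$. For $(S,V)=(S(b),V(f,b))$ we obtain
$$\mathbb E\sum_{i\in\Phi_j}\big[a_i(V-y_i)-c_i(S-s_i)\big]\le\Lambda(R-2\sqrt m)\,\mathbb P(E_j).$$
The left side is affine in $(S,V)$, so the inequality holds on all of $\mathcal A(\mathcal F)$. Take an optimal point, with $V^*=\mathrm{OPT}(\mathcal F)$ and $S^*\le\min(\rho,V^*)$. Then $a_iV^*-c_iS^*\ge V^*-\mu_i\rho$, which gives
$$\mathbb E\sum_{i\in\Phi_j}\big[V^*-y_i+\lambda_i(s_i-y_i)+\mu_i(s_i-\rho)\big]\le\Lambda(R-2\sqrt m)\,\mathbb P(E_j). \tag{8}$$

**Step 3. Summing the phases.** We use the standard bound for projected gradient ascent [20]. On $[0,A]$, with gradients $|g_i|\le G$ and step $A/(G\sqrt m)$, the iterates $\nu_i$ satisfy
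$$\sum_i\nu_ig_i\ge A\Big(\sum_ig_i\Big)_+-AG\sqrt m \tag{9}$$
over any initial segment of at most $m$ steps. By (9) and line 6,
$$\sum_{i\in\Phi_j}\lambda_i(s_i-y_i)\ge2R\Lambda\,\mathbf 1_{E_{j+1}}-2\Lambda\sqrt m\,\mathbf 1_{E_j}.$$
Substituting in (8) gives
$$\mathbb E\sum_{i\in\Phi_j}\big[V^*-y_i+\mu_i(s_i-\rho)\big]\le R\big(2^j\,\mathbb P(E_j)-2^{j+1}\,\mathbb P(E_{j+1})\big).$$
The right sides telescope. Since $R2^J\ge m$,
$$\mathbb E\sum_{i\le\tau}\big[V^*-y_i+\mu_i(s_i-\rho)\big]\le R-m\,\mathbb P(E_J). \tag{10}$$

**Step 4. Early stopping.** We claim that
$$m-\tau\le m\mathbf 1_{E_J}+\sum_{i\le\tau}\mu_i(s_i-\rho)+2\sqrt m/\rho. \tag{11}$$
By (9), the sum is at least $-\sqrt m/\rho$. This proves (11) when $\tau=m$ or $E_J$ occurs. Otherwise the budget caused the stop, so $\sum_{i\le\tau}s_i>\rho m-1$. Then (9) bounds the sum below by $m-\tau-(1+\sqrt m)/\rho$, and (11) follows again.

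Since $0\le V^*\le1$, inequalities (10) and (11) give $\mathbb E\sum_{i\le\tau}y_i\ge mV^*-R-2\sqrt m/\rho$. The proof of Theorem 3.1 holds conditionally on the design sample. Using also $T-mw<w$ and the failure probability $1/m$ of (5),
$$\mathrm{Regret}\le w\big(R+1+2\sqrt m/\rho\big)+T/m. \tag{12}$$
With Lemma A.2 we have $wR=O(\mathcal E)$. Since $J=O(\mathcal L)$, $wm\le T$ and $m\ge N/12$, inequalities (7) and (12) prove the theorem. ∎

**The sublinearity criterion.** Fix $K$ and $\rho$, let $\Delta=0$, and suppose $\mathrm{fat}_\varepsilon<\infty$ for all $\varepsilon$. Run the construction of Lemma A.2 with any fixed depth $D$. Then each $h_j$ can be taken polylogarithmic in $N$, so $R_0=o(m)$ and $\bar\varepsilon\le3\cdot2^{-D}+o(1)$. The proof above needs only $R2^J\ge m$, so we may take $J=\max(1,\lceil\log_2(m/R)\rceil)$. Letting $D$ grow slowly with $N$ gives $R/m\to0$ and $JR/m\to0$. Hence (7) and (12) are $o(T)$ as $N\to\infty$. Conversely, if $\mathrm{fat}_\varepsilon=\infty$ for some $\varepsilon$, then $\kappa_N\ge\varepsilon$ and Theorem 3.4 gives a linear lower bound.

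### A.5 Proof of Theorem 3.4

Fix $\varepsilon$ with $\mathrm{fat}_\varepsilon\ge3$ and put $d=\min(\mathrm{fat}_\varepsilon-2,N)$. Take $d+2$ shattered points. Their witnesses lie in $[\varepsilon,1-\varepsilon]$. Call the point with the largest witness *free*. Call the point with the second largest witness, $r$, *neutral*. The others are *test* points $z^1,\dots,z^d$, with witnesses $r_i\le r$. Set
$$\alpha=\min\Big(2,\frac1{r+\varepsilon/2}\Big),\qquad e=(\alpha-1)r,\qquad \nu=\frac\rho6,\qquad h=\frac1{20}\sqrt{\frac dN}.$$
Then $\varepsilon/6\le e\le r$. Indeed, if $\alpha=2$ then $e=r$. Otherwise $r>1/3$ and $\alpha-1\ge\varepsilon/2$.

**Step 1. The instances.** For $\sigma\in\{\pm1\}^d$, define a market as follows.

- The free point has mass $2\nu$, value $e$ and price $0$.
- The neutral point has mass $1-3\nu$, value $r$ and price $\alpha r$.
- Test point $z^i$ has mass $\nu/d$, value $r_i\pm\varepsilon$ and price $\alpha(r_i\pm\varepsilon/2)$, coupled comonotonically.

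If $n\le T$, the high value at $z^i$ has probability $\frac12+\sigma_ih$ and the high price has probability $\frac12$. If $n>T$, these probabilities are $\frac12$ and $\frac12-2\sigma_ih$. All values and prices lie in $[0,1]$.

Define the *gain* of a bid at $z$ as $\mathbb E[(v-p/\alpha)x\mid z]$. At the free and neutral points, the gain does not depend on the bid. At $z^i$, winning at neither price gains $0$, and winning at both gains $2\varepsilon h\sigma_i$. Winning only at the low price gains
$$-\tfrac\varepsilon2\,\mathbb P(p\text{ low})+2\varepsilon\,\mathbb P(v\text{ high},\,p\text{ low})\le-\tfrac\varepsilon4+5\varepsilon h\le0 .$$
Call a bid at $z^i$ a *mistake* if it wins at both prices when $\sigma_i=-1$, or fails to do so when $\sigma_i=1$. A mistake loses at least $2\varepsilon h$ against the best gain.

**Step 2. The benchmark.** Consider the bid function that buys the free point and all impressions at the test points with $\sigma_i=1$, and nothing else. At each such test point,
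$$\mathbb E[v-p\mid z^i]=2\varepsilon h-(\alpha-1)\,\mathbb E[p/\alpha\mid z^i]\in[-3e/2,\ e].$$
Its total value minus spend therefore lies in $[\nu e/2,\,3\nu e]$.

Buying neutral mass lowers this difference at rate $e$, and $1-3\nu\ge3\nu$. So a mixture with the bid function that also buys the neutral point has equal spend and value, $S^\circ=V^\circ\le4\nu\le\rho$. Both bid functions maximize the gain at every context.

For each of them, shattering supplies an $f\in\mathcal F$ with $f\ge v$ at the points bought and $f\le v$ at the others. Thus (1) is an equality, and $\mathrm{OPT}(\mathcal F)\ge V^\circ$.

The best gain per auction is $(1-1/\alpha)V^\circ$. An algorithm's expected total gain is $(1-1/\alpha)\,\mathbb E\,\mathrm{Reward}-\mathbb E\,\mathrm{Viol}_T/\alpha$. Hence
$$\Big(1-\frac1\alpha\Big)\mathrm{Regret}+\frac1\alpha\,\mathbb E\,\mathrm{Viol}_T\ \ge\ 2\varepsilon h\,\mathbb E[\text{number of mistakes}]. \tag{13}$$

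**Step 3. Mistakes are unavoidable.** Reveal all past prices to the bidder. If $n\le T$, only the log depends on $\sigma$. If $n>T$, only the past prices do. In both cases there are at most $N$ independent informative observations.

For Bernoulli laws, $\mathrm{KL}(q\|q')\le(q-q')^2/(q'(1-q'))$. Flipping $\sigma_i$ therefore changes the law of the data by a KL divergence of at most
$$N\cdot\frac\nu d\cdot\frac{16h^2}{0.24}<0.03 .$$
By Pinsker's inequality, a bid at $z^i$ is a mistake with probability at least $1/4$, averaged over $\sigma_i$. So some $\sigma$ forces at least $T\nu/4$ expected mistakes. Since $d\ge\min(1+\mathrm{fat}_\varepsilon,N)/4$, inequality (13) gives
$$\max\{\mathrm{Regret},\mathbb E\,\mathrm{Viol}_T\}\ge\frac{\rho T\varepsilon}{240}\sqrt{\frac dN}\ge\frac{\rho T}{480}\,\varepsilon\sqrt{\frac{\min(1+\mathrm{fat}_\varepsilon,N)}N}.$$

It remains to compare this with $\kappa_N$. A scale with $\mathrm{fat}_\varepsilon\le2$ contributes at most $\sqrt{\min(3,N)/N}$ to the supremum, which is at most $1/\varepsilon_0$ times the contribution of $\varepsilon_0$. Such scales are irrelevant when $\kappa_N>\sqrt{3/N}$. Choosing a nearly optimal $\varepsilon$ among the remaining scales proves both claims. ∎

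### A.6 Proof of Theorem 3.5

For each type, sort the $m$ design scores $\hat\mu(z)$ and mark those whose ranks are multiples of $\lceil\sqrt m\rceil$. Partition $\mathbb R$ into the marked points and the open intervals that remain. This gives $M\le2K\sqrt m+1$ ordered cells.

Each open cell contains fewer than $\lceil\sqrt m\rceil$ scores of any one type. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-1/m$ every open cell has mass $O(\sqrt{\mathcal L/m})$ under every $Q_k$.

Let $D=\lceil\log_2\sqrt m\rceil$. A node in layer $j$ is a dyadic subinterval of $[0,1]$ of length $2^{-j}$, together with a possibly empty run of consecutive cells. Its domain is the set of contexts whose scores lie in that run. The root is $[0,1]$ with all cells. An action splits the run into a prefix, assigned to the lower half of the interval, and a suffix, assigned to the upper half. A leaf outputs the left endpoint of its interval.

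The widths are $2^{-j}$ and the entropies are $2^j\log(M+1)$. Lemma A.1 gives
$$R_0=2+2\sum_{j<D}2^{-j/2}\sqrt{m\Gamma\log(M+1)}=O(\sqrt m\,\mathcal L).$$

Strategies represent all nondecreasing maps from cells to the grid $\{0,2^{-D},\dots,1-2^{-D}\}$. Given a nondecreasing $g$, replace it on each cell by its infimum there, rounded down to this grid. The oscillations of $g$ over the open cells sum to at most one. Hence (5) holds with
$$\bar\varepsilon=2^{-D}+O(\sqrt{\mathcal L/m})=O(\sqrt{\mathcal L/m}).$$
Substituting in (6), (7) and (12) gives the stated bounds.

The diagram has $O(\sqrt m\,M^2)$ nodes with at most $M+1$ actions each. One forward pass computes $q$, and one backward pass computes $W$ and the updates. The integrand defining $\hat\ell$ is piecewise constant with $O(\sqrt m)$ pieces. A block therefore costs $O(\sqrt m\,M^3)=O(K^3m^2)$ operations. Evaluating the drawn predictor follows one path of length $D$. ∎
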